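# Exact Block Coordinate Descent on Nonconvex Quadratic Programs: Each Schedule Is Either Eventually CCCP or Turing Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The Concave-Convex Procedure (CCCP) can be analyzed as a special case of block coordinate descent. This paper determines when the converse holds. We consider exact block minimization of a quadratic, strictly convex in each block, plus block-separable convex polyhedral terms. We classify all connected coupling graphs and all prescribed schedules, periodic or not, that update every block infinitely often. If the schedule is eventually consistently ordered in the sense of Young, every run is eventually a rearranged CCCP run. Bounded runs then settle on one active set, and for rational data their limits and linear-rate constants are computable. For every other schedule, one fixed nonconvex box-constrained problem simulates all Turing machines, given a suitable entry time and suitable starting points. Its active set need not settle and its limit is uncomputable. This case includes forward-backward sweeps on a chain of three blocks, and forward sweeps that omit an end block infinitely often, however rarely.

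## 1 Introduction

The Concave-Convex Procedure [2] minimizes a difference $u-v$ of convex functions by iterating

$$x^{t+1}\in\arg\min_x\ u(x)-\nabla v(x^t)^Tx. \tag{1}$$

Yen, Peng, Wang and Lin [1] studied its convergence rate by viewing (1) as block coordinate descent (BCD) with two blocks and applying the theory of Tseng and Yun [3]. With any number of blocks, the underlying problem is

$$\min_x\ F(x)=\tfrac12x^TQx+c^Tx+\sum_{i=1}^m P_i(x_i). \tag{2}$$

Here each $P_i$ is proper, convex and polyhedral, and may include constraints. The symmetric matrix $Q$ may be indefinite. We assume throughout that its diagonal blocks $Q_{ii}$ are positive definite.

For cyclic schedules, error bounds give linear convergence of bounded runs for any number of blocks [3, 4], and explicit rates are known in convex cases [5]. For smooth unconstrained CCCP, the rate can be read from a Jacobian [6]. To extend such a local description to (2), one needs the active set to stop changing. Identification theorems usually assume nondegeneracy [7]. Without it, [8] confines proximal iterates between two strata, [9] treats primal-dual methods for convex problems, and [10] proves that a continuous-time flow has finitely many breakpoints. None of these results says how the behavior of BCD depends on its schedule.

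On the negative side, finding a KKT point of a box-constrained quadratic program is CLS-complete [11]. Asymmetric recurrent networks can simulate Turing machines [12]. Symmetric networks, which descend an energy, can do so when driven by an external clock [13]. BCD has no such driving signal.

In this paper we ask when BCD is a CCCP, and what happens when it is not. The dividing line is the consistent ordering condition that Young introduced for linear systems [14]. If a schedule eventually satisfies it, every bounded run has a closed-form tail, computable from rational data. Otherwise, any persistent violation of the condition, however sparse or irregular, can drive a universal computation on a suitable nonconvex instance. Theorem 4.1 states this classification, which is our main contribution.

The reordering in Lemma 2.1 is Young's idea, and the elimination of one of two blocks is standard [1, 15]. The main new tool is the family of relays in Section 3.

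## 2 Block Coordinate Descent as Concave-Convex Procedure

Fix a connected graph $G$ on the blocks $1,\dots,m$, with $m\ge2$. An *instance on $G$* is a problem (2), with blocks of any dimensions, in which $Q_{ij}=0$ whenever $i\ne j$ are not adjacent. *Updating* block $i$ replaces $x_i$ by the unique minimizer of $F$ over that block. The result depends only on the neighbors of $i$.

A *schedule* is an infinite sequence of blocks in which each block occurs infinitely often. An update is *idle* if no neighbor has been updated since the previous update of the same block. Idle updates change nothing, and deleting them leaves a schedule without idle updates. We assume this has been done.

A *run* enters the schedule at some time $t_0$ from a feasible point. From $t_0$ on, we cut the schedule into *rounds*, the shortest successive intervals in which every block is updated. A run *converges linearly* to $x^*$ if, for some $C$ and $\rho<1$,

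$$\|x-x^*\|\le C\rho^k\quad\text{for all iterates } x \text{ after } k \text{ rounds, and all } k. \tag{3}$$

A run *settles* if every affine function of a single block eventually has constant sign ($+$, $0$ or $-$). In particular, its active constraints and the active pieces of each $P_i$ stop changing.

We call a schedule **consistent** if the following hold from some time on.

1. The updates of any two adjacent blocks alternate.
2. If each edge is oriented away from the end that is updated first, then every cycle of $G$ has as many forward as backward edges.

For a cyclic order, this is Young's condition.

**Lemma 2.1.** *Under a consistent schedule, every run is eventually a rearrangement of a two-block run on the same objective. The successive values of one of these two blocks follow (1), with $u$ strongly convex and $v$ convex and differentiable.*

*Proof.* Count updates from a time after which both conditions hold, and let $x_i^r$ be the value of block $i$ after its $r$-th update. By condition 2 there are integers $h(i)$ with $h(j)=h(i)+1$ for each oriented edge $i\to j$.

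Give $x_i^r$ the date $2r+h(i)$. The value $x_j^r$ is computed from $x_i^r$ if $i\to j$, and from $x_i^{r-1}$ if $j\to i$. Both have date $2r+h(j)-1$. Collect the blocks with even $h$ into $\xi$ and the others into $\eta$. No edge lies within $\xi$ or within $\eta$. So, listed by date, the values eventually follow alternating minimization over $\xi$ and $\eta$.

Write $F=u(\xi)+g(\eta)-\eta^TM\xi$ with $u,g$ strongly convex, and set $v(\xi)=g^*(M\xi)$. The minimizing $\eta$ is $\nabla g^*(M\xi)$, so $M^T\eta=\nabla v(\xi)$. The next minimization over $\xi$ is therefore (1). □

After a linear change of variables in each of the two blocks, and with linear terms absorbed into $P_0$ and $P_1$,

$$F=\tfrac12\|\xi\|^2+\tfrac12\|\eta\|^2-\eta^TM\xi+P_0(\xi)+P_1(\eta).$$

List the values of $\xi$ and $\eta$ alternately as $z_0,z_1,\dots$. Then

$$z_{s+1}=\operatorname{prox}_{P_{s+1}}(M_sz_s),\qquad M_0=M,\quad M_1=M^T, \tag{4}$$

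where indices of fixed objects are read modulo 2.

We use the standard reduction to the critical cone (cf. [16]). Let $P$ be convex polyhedral, $\bar z=\operatorname{prox}_P(\bar y)$, and $K=\{y:P'(\bar z;y)=\langle\bar y-\bar z,y\rangle\}$. Then

$$\operatorname{prox}_P(\bar y+d)=\bar z+\Pi_K(d)\quad\text{for all small } d, \tag{5}$$

where $\Pi_K$ is the projection onto $K$. Indeed, near $y=0$ the function $P(\bar z+y)-P(\bar z)-\langle\bar y-\bar z,y\rangle$ agrees with a nonnegative polyhedral sublinear function whose zero set is $K$. It is therefore an exact penalty for $K$.

**Lemma 2.2.** *Suppose $P_0,P_1$ are the indicators of polyhedral cones $K_0,K_1$. Then each parity class of (4) eventually has the form $z_s=\sum_\lambda\lambda^se_\lambda$, a finite sum over positive reals $\lambda$.*

*Proof.* We use induction on the total dimension. If some $z_s$ is zero, which covers the base case, the sum is empty. Otherwise, for $s\ge1$,

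$$\|z_{s+1}\|^2=\langle z_{s+1},M_sz_s\rangle=\langle M_{s+1}z_{s+1},z_s\rangle\le\langle z_{s+2},z_s\rangle,$$

because $M_{s+1}z_{s+1}-z_{s+2}$ lies in the polar of $K_s$. As in nonlinear power methods [17], the ratios $r_s=\|z_{s+1}\|/\|z_s\|\le\|M\|$ are therefore nondecreasing, with a limit $\lambda>0$. Also, the cosine between $z_s$ and $z_{s+2}$ is at least $r_s/r_{s+1}$, which tends to 1.

Let $(e_0,e_1)$ be a cluster point of $(z_{2t}/\|z_{2t}\|,\ z_{2t+1}/\|z_{2t+1}\|)$. Passing to the limit gives $\Pi_{K_{s+1}}(M_se_s)=\lambda e_{s+1}$. Put $\nu_{s+1}=M_se_s-\lambda e_{s+1}$. The critical cone $L_s$ is the tangent cone of $K_s$ at $e_s$ intersected with $\nu_s^\perp$. It contains the line $\mathbb Re_s$.

Write $z_s=a_se_s+y_s$ with $y_s\perp e_s$. By (5) and homogeneity, there is $\delta>0$ such that

$$z_{s+1}=\lambda a_se_{s+1}+\Pi_{L_{s+1}}(M_sy_s)\in L_{s+1}$$

whenever the angle between $z_s$ and $e_s$ is at most $\delta$. If also $z_s\in L_s$, then $\langle M_sy_s,e_{s+1}\rangle=\langle y_s,\lambda e_s+\nu_s\rangle=0$. Hence

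$$a_{s+1}=\lambda a_s,\qquad y_{s+1}=\Pi_{L_{s+1}\cap e_{s+1}^\perp}(M_sy_s). \tag{6}$$

Since $\|z_{s+1}\|\le\lambda\|z_s\|$, the angle does not increase in such a step.

At some time two consecutive angles are at most $\delta$, so (6) holds from then on. The sequence $y_s$ follows a system of the same kind on the spaces $e_0^\perp$ and $e_1^\perp$, and the induction hypothesis applies. □

**Lemma 2.3.** *Every bounded two-block run converges, and the $t$-th value of each block is eventually a constant plus a finite sum $\sum_\mu\mu^te_\mu$ with $0<\mu<1$. For rational data and starting point, the limit is rational, and it is computable together with constants for (3).*

*Proof.* Each step of (4) lowers $F$ by at least $\frac12\|z_{s+2}-z_s\|^2$. So a cluster point $\bar z=(\bar z_0,\bar z_1)$ is a fixed point, and $F\ge F(\bar z)$ along the run.

Put $y_s=z_s-\bar z_s$, and let $K_0,K_1$ be the critical cones at $\bar z$. If $y_s$ is small, (5) gives $y_{s+1}=\Pi_{K_{s+1}}(M_sy_s)$. If also $y_s\in K_s$, the first-order terms cancel and

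$$0\le F(z_s,z_{s+1})-F(\bar z)=\tfrac12\|y_s\|^2+\tfrac12\|y_{s+1}\|^2-\langle y_{s+1},M_sy_s\rangle=\tfrac12\|y_s\|^2-\tfrac12\|y_{s+1}\|^2.$$

Thus, once two consecutive $y_s$ are small, $\|y_s\|$ decreases to zero and Lemma 2.2 applies. Convergence forces all bases to be less than 1.

For computability, return to the original rational coordinates. Enumerating active sets gives finitely many rational polyhedra $R$ that cover the space, on each of which $\xi^t\mapsto\xi^{t+1}$ is a rational affine map $\Phi_R$. For $t=0,1,\dots$ and each $R$, test whether the sequence $(\Phi_R^k\xi^t)_{k\ge0}$ has the stated form and stays in $R$.

The form is read from the minimal polynomial of the sequence. Each inequality of $R$ then involves a sum of powers with positive algebraic bases and algebraic coefficients. Such a sum vanishes identically or has the sign of its leading term beyond a computable index. So the test is decidable.

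A successful test certifies the whole tail of the run. Some test succeeds, because by the first part every affine function of $\xi^t$ eventually has constant sign. The limit is the constant term of a rational linear recurrent sequence, so it is rational. The closed form and the finitely many earlier iterates give $C$ and $\rho$. The same conclusions hold for $\eta$, a computable continuous piecewise affine function of $\xi$. □

## 3 Block Coordinate Descent as Turing Machine

We first list the ways in which a schedule can fail to be consistent.

Let $X-Y-Z$ be a path in $G$, not necessarily induced. A *gap* is the subset of $\{X,Z\}$ updated between two successive updates of $Y$. We discard empty gaps and call the others $S_1,S_2,\dots$. We say that $X$ is *lapped* when $S_{t'}$ and $S_t$ are successive gaps containing $X$, and at least two of $S_{t'},\dots,S_{t-1}$ contain $Z$.

**Lemma 3.1.** *A schedule that is not consistent has one of the following obstructions.*

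- **(O1)** *There is a cycle of length $\ell$ on whose edges the updates eventually alternate, with $w>\ell/2$ backward edges.*
- **(O2)** *There is a path $X-Y-Z$ whose gaps are eventually $\{X\},\{Z\},\{X\},\{Z\},\dots$.*
- **(O3)** *There is a path $X-Y-Z$ on which $X$ is lapped infinitely often.*

*Proof.* If all edges eventually alternate, some cycle is unbalanced, and one of its two directions gives (O1).

Otherwise there are adjacent blocks $X,Y$ such that, infinitely often, two successive updates of $Y$ have no update of $X$ between them. The second is not idle, so another neighbor of $Y$ is updated between them. Some neighbor $Z$ plays this role infinitely often, so infinitely many gaps equal $\{Z\}$.

Suppose that eventually neither $X$ nor $Z$ is lapped. Then a gap $\{X,Z\}$ cannot be followed by a singleton, so all late gaps are singletons. Two consecutive singletons cannot be equal, which gives (O2). In the remaining case we have (O3), after exchanging $X$ and $Z$ if necessary. □

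Because $Q$ is symmetric, a block that passes data to a neighbor receives an echo. We now describe a scheme in which the forward signal always beats the echo.

Let $H$ be a path or cycle in $G$, and let $w\ge1$ be an integer. A *register* is a pair $(i,n)$, where $i$ is a block of $H$ and $n\in\mathbb Z$ is its *label*. Some pairs of registers in blocks adjacent in $H$ are *linked*, with a positive integer *cost*. Some other such pairs *exclude* each other. Both relations are symmetric and join labels at most $w$ apart. The relations and costs are invariant under $n\mapsto n+2$.

Fix a rational $\varepsilon\in(0,1/10]$. At each time, each block of $H$ holds one register with a positive *amplitude*. When block $i$ is updated, each of its registers $g$ receives the *offer*

$$\sum_{g'\text{ held and linked to }g}\varepsilon^{\operatorname{cost}(g,g')}\cdot\operatorname{amplitude}(g').$$

Among the registers not excluded by a held register, the largest offer wins and becomes the new amplitude.

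Such a scheme, with an entry time, nonnegative initial labels and rational initial amplitudes, is a **relay** if the following hold for every $\varepsilon$.

- **(R1)** The winning offer is positive, and every other non-excluded offer is at most $4\varepsilon$ times it. No held register linked to the winner has a larger label than the winner.
- **(R2)** The label of each block is nondecreasing and tends to infinity. Labels held at the same time differ by at most a constant $D$ that does not depend on $\varepsilon$.
- **(R3)** Amplitudes are at most 1 and converge linearly to zero. Ratios of amplitudes held at the same time are bounded.

**Lemma 3.2.** *Every schedule that is not consistent has a relay.*

*Proof.* We say that the amplitude $\varepsilon^a$ has *exponent* $a$.

**Case (O1).** Let the cycle be $b_0,\dots,b_{\ell-1}$, and let $w_j$ count the backward edges on the way from $b_0$ to $b_j$. Link $(b_{j-1},n)$ to $(b_j,n)$ for $1\le j<\ell$, and link $(b_{\ell-1},n)$ to $(b_0,n+w)$. All costs are $w$, and there are no exclusions.

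Enter after alternation has begun. We claim that after its $r$-th update, $b_j$ holds the label $n=r+w-w_j$ with exponent $\ell n+wj$. For $r=0$ this defines the initial state.

Consider the $r$-th update of $b_j$. Its predecessor on the cycle has been updated $r$ times if their edge is forward, and $r-1$ times otherwise. Either way it holds the register linked to $(b_j,n)$, and offers the exponent $\ell n+wj$. Likewise, the successor holds the register linked to $(b_j,n-1)$, and offers the exponent $\ell(n-1)+wj+2w$. The first offer wins because $2w>\ell$. This proves the claim, and (R1)–(R3) follow.

In the other two cases we take $w=2$. Put $(A_n,B_n)=(Z,X)$ for even $n$ and $(X,Z)$ for odd $n$, so that $B_n=A_{n\pm1}$. Repeated updates within a gap, and updates of $Y$ after an empty gap, change nothing.

**Case (O2).** Number the late gaps so that gap $n$ is $\{A_n\}$. Link $(Y,n)$ to $(A_n,n)$ at cost 2, and $(A_n,n)$ to $(Y,n+2)$ at cost 4. Let $(Y,n)$ and $(B_n,n+1)$ exclude each other.

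We claim that $Y$ holds label $n$ with exponent $3n$ during gap $n$, and that $A_n$ then takes label $n$ with exponent $3n+2$. Start in this state at a late time.

At the update of $A_n$, label $n$ is offered $3n+2$ and label $n-2$ is offered $3n+4$. At the update of $Y$ before gap $n$, label $n-2$ is excluded, and the labels $n$, $n-1$, $n+1$ are offered $3n$, $3n+1$, $3n+3$. This proves the claim, and (R1)–(R3) follow.

**Case (O3).** Here the schedule may be irregular, and the relay must be able to wait arbitrarily long. Use the following links.

| Link | Cost | $n$ even | $n$ odd |
|---|---|---|---|
| $(Y,n)$ to $(A_n,n)$ | $s_n$ | 4 | 6 |
| $(Y,n)$ to $(B_n,n)$ | $p_n$ | 8 | 6 |
| $(B_n,n)$ to $(Y,n+1)$ | $c_n$ | 7 | 5 |
| $(A_n,n)$ to $(Y,n+2)$ | 10 | 10 | 10 |

Let $(Y,n)$ exclude $(B_n,n+1)$ and $(B_n,n+2)$. The initial state is obtained from $(Y,0)$ with amplitude 1 by updating $X$ and $Z$, and then $Y$. The entry time is arbitrary.

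*Exponents.* We first replace each offer by its largest term, and bound the error afterwards. Each cost has the parity of the label difference, so exponents have the parity of their labels. Offers to consecutive labels therefore never tie.

Suppose $Y$ holds $n$. An updated end block takes label $n$, because $s_n<c_{n-1}<10$. We maintain the invariant that, when $Y$ first takes a label $n\ge1$, the block $B_n$ holds $n-1$ and $A_n$ holds $n-1$ or $n-2$. So after a gap during which $Y$ holds $n$, there are three possibilities.

1. *Only $A_n$ holds $n$.* Then $A_n$ makes an offer to $n$ and a smaller one to $n+2$. The other end holds $(A_{n-1},n-1)$. It makes offers to $n-1$, which is excluded, and to $n+1$. The winner is $n$ or $n+1$.

2. *Only $B_n$ holds $n$.* Then $A_n$ repeats the offer with which $n$ first won. Its other offer goes either to $n-1$, and is smaller since $p_{n-1}>c_{n-1}$, or to $n-2$, which is excluded. The offers of $B_n$ are smaller than the current amplitude of $Y$. The winner is $n$.

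3. *Both hold $n$.* Let $b$ be the exponent of $Y$ during the last gap containing $B_n$. Let $r$ count the gaps containing $A_n$ from that gap on, inclusive. Then $A_n$ offers the exponent $b+2s_nr$ to $n$, and $B_n$ offers $b+p_n+c_n$ to $n+1$. The remaining offer of each block is smaller. So $n+1$ wins if $2s_nr>p_n+c_n$, and $n$ wins otherwise.

In each case the invariant is preserved. While $Y$ keeps label $n$, its main term comes from $A_n$, and its exponent rises by $2s_n$ after each gap containing $A_n$. This justifies the formula in case 3.

The condition in case 3 means $r\ge1$ for odd $n$ and $r\ge2$ for even $n$. If $Y$ kept label $n$ forever, case 3 would eventually always apply. For odd $n$, the next gap containing $X$ gives $r\ge1$. For even $n$, a later lapping of $X$ gives $r\ge2$. So the labels tend to infinity, and (R2) holds.

An offer with which $n+1$ wins either lost at the previous update of $Y$, or comes from a register just loaded from $Y$. So the exponent $a$ of $Y$ strictly increases after every gap containing $A_n$, and is unchanged after $\{B_n\}$. The exponents of the end blocks are thus at most $a+8$. They are at least $a-10$, since each end block always makes a non-excluded offer of cost at most 10.

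*Errors.* Write the true amplitudes of $X$ and $Z$ as $\theta_X$ and $\theta_Z$ times the predicted powers of $\varepsilon$. We show by induction that

$$\Delta=|\log(\theta_X/\theta_Z)|\le3\varepsilon.$$

This bound keeps $\theta_X/\theta_Z$ in $[1/2,2]$. Each offer has at most two terms, so the predicted winners are the true ones and (R1) holds.

The amplitude of $Y$ is $1+\tau$ times its main term. Here $\tau=0$ unless $B_n$ holds $n$, in which case $0\le\tau\le2\varepsilon^2\le\varepsilon$. A gap containing $B_n$ therefore resets $\Delta$ to at most $\varepsilon$. A gap $\{A_n\}$ raises $\Delta$ by at most $\tau$. After a reset, $Y$ leaves label $n$ within two such gaps, and then $\tau=0$ until the next reset. Hence $\Delta\le3\varepsilon$.

Finally, the main term of $Y$ is multiplied by at most $2\varepsilon$ after each gap containing $A_n$, and is otherwise unchanged. Such a gap is completed in any three consecutive rounds. With the exponent bounds above, this gives (R3). □

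Next we place a computation in the registers. We use the following result of Siegelmann and Sontag [12]. There is a fixed rational network $p\mapsto\operatorname{sat}(Ap+b)$, where $\operatorname{sat}$ clips each coordinate to $[0,1]$, and a computable map from Turing machines to rational initial states. One designated coordinate is always 0 if the machine does not halt, and equals 1 at some time if it halts.

Add a unit that accumulates this coordinate, starting from 0. Write $\operatorname{sat}(a)=a_+-(a-1)_+$, store the two terms separately, scale them down, and add a constant coordinate. We obtain a fixed rational $d\times d$ matrix $W$ and, for each machine, a computable rational $\zeta_0$ whose orbit

$$\zeta_{k+1}=(W\zeta_k)_+ \tag{7}$$

stays in $[0,1]^d$ and has first coordinate 1. One coordinate, the *flag*, is always zero if the machine does not halt. It is positive for all large $k$ if the machine halts.

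**Lemma 3.3.** *Given a relay, there are an integer $N>2D$ and a rational quadratic form $f$ on a unit cube, strictly convex in each block, with one variable $x_g\in[0,1]^d$ for each register $g=(i,n\bmod N)$. For every orbit (7) as above, BCD on $f$ preserves the following correspondence. If block $i$ holds $g=(i,n)$ with amplitude $r$, then $x_g=r\zeta_{\lfloor n/w\rfloor}$ and the rest of block $i$ is zero.*

*Proof.* Let $N>2(D+w)$ be a multiple of $2w$. Links and exclusions are well defined modulo $N$. At any update, the registers related to held ones have labels in an interval of length $D+2w$, so they stay distinct modulo $N$.

For a link between $g$ and $g'$ with labels $n\le n'$, put $W_{gg'}=W$ if $\lfloor n'/w\rfloor>\lfloor n/w\rfloor$, and $W_{gg'}=I$ otherwise. Write $\sigma_g=\mathbf 1^Tx_g$. With each unordered pair of distinct registers counted once, define

$$f=\tfrac12\sum_g\|x_g\|^2+\beta\sum_{\text{same block}}\sigma_g\sigma_{g'}-\sum_{\text{links}}\varepsilon^{\operatorname{cost}}\,x_{g'}^TW_{gg'}x_g+\Lambda\sum_{\text{exclusions}}\sigma_g\sigma_{g'}. \tag{8}$$

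Let $\omega\ge1$ bound the absolute row and column sums of $W$. Choose rational constants in the following order.

- Take $0<\beta\le1/(2dN)$. The block Hessians are then strictly diagonally dominant, hence positive definite.
- Take $\varepsilon\le\min\{1/10,\ \beta/(4\omega)\}$.
- Take $\Lambda$ at least $2\omega$ times the bound on ratios in (R3).

Consider an update whose winner $g=(i,n)$ has offer $r$, and put $k=\lfloor n/w\rfloor$. The block subproblem has a linear part $-\sum_{g'}b_{g'}^Tx_{g'}$. We verify its KKT conditions at the claimed point, which is feasible because $r\le1$.

By (R1), $b_g=r'\zeta_k+r''W\zeta_{k-1}$ with $r',r''\ge0$ and $r'+r''=r$, the second term being absent if $k=0$. By (7), $(b_g)_+=r\zeta_k$. This is the KKT condition for $x_g$, since the other registers of the block are zero.

For $g'\ne g$ we need $b_{g'}\le\beta\sigma_g\mathbf 1$, and we know that $\sigma_g\ge r$. If $g'$ is not excluded, (R1) bounds each entry of $b_{g'}$ by $4\varepsilon\omega r\le\beta r$. If $g'$ is excluded, then $b_{g'}\le0$ by the choice of $\Lambda$. Strict convexity makes the claimed point the unique block minimizer. □

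## 4 Dichotomy Theorem

**Theorem 4.1.** *Let $G$ be a connected graph on at least two blocks. Fix a schedule that updates every block infinitely often and has no idle updates. Consider exact BCD on instances (2) on $G$, with $Q_{ii}\succ0$ and $P_i$ convex polyhedral.*

*(a) If the schedule is consistent, every run is eventually a rearranged CCCP run. Every bounded run converges linearly and settles, and for all large $r$ the $r$-th value of block $i$ is a finite sum*

$$x_i^*+\sum_\mu\mu^re_{i,\mu},\qquad0<\mu<1. \tag{9}$$

*For each entry time there is an algorithm that, given a rational instance and a rational starting point with a bounded run, computes the exact limit and constants for (3).*

*(b) If the schedule is not consistent, there are one rational quadratic program on a unit cube, a vertex $x^\sharp\ne0$, an entry time $t_0$, and a computable map from Turing machines to rational starting points, with the following properties.*

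- *If the machine halts, the run reaches $x^\sharp$ after finitely many updates and stays there.*
- *If it does not halt, the run converges linearly to $0$ and its active set changes infinitely often.*

*Hence settling and finite termination are undecidable for this instance, and no algorithm approximates the limit to within $1/3$. If the schedule is computable, no algorithm computes constants for (3). If it is periodic, one can take $t_0=0$.*

*Proof.* (a) Lemmas 2.1 and 2.3 give the CCCP form and (9). An affine function of (9) is constant or eventually has the sign of its leading term, so the run settles. Each block is updated in every round, which gives (3). The algorithm of Lemma 2.3 needs only finite information about the schedule: the part before alternation begins, and the integers $h(i)$.

(b) Take the relay of Lemma 3.2 and the form $f$ of Lemma 3.3. Give each block outside $H$ one uncoupled variable with objective $\frac12x^2$, started at 0.

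For a block $i$ of $H$, let $\sigma_i$ be the sum of its register coordinates and $\varphi_i$ the sum of its flag coordinates. Add to this block two variables $q_i,\kappa_i\in[0,1]$, started at 0. Writing $j\sim i$ for adjacency in $H$, set

$$F=f+\sum_{i\in H}\Big[\tfrac12q_i^2-q_i\sum_{j\sim i}(q_j+\varphi_j)+\Gamma\kappa_i\sigma_i+\Gamma'\Big(\tfrac12\kappa_i^2-\kappa_i\sum_{j\sim i}q_j\Big)\Big].$$

Choose $\Gamma$ larger than the absolute value, anywhere in the cube, of every linear coefficient that other blocks contribute to a register coordinate. Then choose $\Gamma'$ so large that the block Hessians stay positive definite. Start the registers as in Lemma 3.3, using the initial state of the relay.

The update of $q_i$ is

$$q_i=\min\Big\{1,\ \sum_{j\sim i}(2q_j+\varphi_j+\Gamma'\kappa_j)\Big\}. \tag{10}$$

As long as all $q_j$ are zero, the choice $\kappa_i=0$ satisfies its KKT condition, and the registers behave as in Lemma 3.3.

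Suppose the machine does not halt. Then all flags, and hence all $q_i$ and $\kappa_i$, stay zero. The run converges linearly to 0 by (R3). By (R2), each label changes infinitely often, each time by at most $2D<N$. So the support changes infinitely often.

Suppose the machine halts. If all $q_i$ stayed zero, the flags would become positive and stay positive, contradicting (10). So some $q_i$ becomes positive. It keeps its value until a neighbor $j$ is updated, which makes $q_j$ positive as well. From then on, every update of either variable sets it to at least twice the other, capped at 1. Both therefore reach 1 and stay there, and by (10) so do all the other $q$ variables.

After that, the choice of $\Gamma$ shows that zero registers and $\kappa_i=1$ satisfy the KKT conditions of block $i$. Within one further round, the run reaches the vertex $x^\sharp$ at which all $q_i$ and $\kappa_i$ are 1 and all other coordinates are 0.

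Thus settling, finite termination, and having limit $x^\sharp$ rather than $0$ are each equivalent to halting. If the schedule is computable and $C,\rho$ were known, we could simulate $k$ rounds with $C\rho^k<1/2$ and decide halting from one $q_i$. For a periodic schedule, advance the starting point to the next multiple of the period and enter at time 0. □

Part (a) covers every schedule on two blocks, every cyclic order on a tree, and the lexicographic and red-black orders on a grid. Part (b) covers the following cases.

- Every schedule on a graph with an odd cycle, and so every schedule for three or more fully coupled blocks.
- The order $1,2,3,4$ around a 4-cycle.
- Forward-backward sweeps on a chain of at least three blocks.
- Forward sweeps on such a chain in which an end block is omitted infinitely often, however rarely.
- Almost every realization of uniform random block selection, or of independent uniform random permutations, on at least three blocks.

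A cyclic order always alternates, so it can fail only through (O1). That relay has no exclusions, and by taking $\beta$ and $\varepsilon$ small we can bring the Hessian of (8) arbitrarily close to the identity. For cyclic orders, the dichotomy for settling therefore holds already among strongly convex problems. In the inconsistent case it is then undecidable whether a given coordinate ever becomes positive. We do not know whether the same holds for all schedules with obstruction (O2) or (O3).

Part (b) is a worst-case statement in exact arithmetic, and makes no claim about generic data or greedy schedules. It shows that the BCD viewpoint of [1] can give computable limits and rate constants for all rational problems (2) only when the schedule reduces to CCCP.
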